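# Stalling and the Exact Bandwidth Window for Kernel-Based Exploration in Nernst Potential Estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines when the kernel-based exploration rule of Krishnamurthy and Yin for locating the Nernst potential of an ion channel can be trusted. We assume a regular bandwidth sequence $\delta_n$, step size $1/(n+1)$, and a start at which two voltages have been visited. The search then either stalls forever at one voltage or has consistent occupation frequencies. It is strongly consistent with vanishing exploration if and only if $\sum_n(\log n)^2/(n\delta_n)^2=\infty$ and $n\delta_n^2/(\log\log n)^3\to\infty$. No power of $n$ meets both conditions. If $n\delta_n^2\to\infty$ and there are at least five voltages, a run that does not stall has error of order $n^{-1/4}\delta_n^{1/2}$, and the limit law has tail $\exp(-\Theta(x^{4/3}))$. An exploration floor of $1/n$ eliminates stalling.**

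***Index Terms*—Adaptive exploration, freezing Markov chain, iterated logarithm, Nernst potential, singular diffusion, stochastic approximation.**

## I. Introduction

The current through an open ion channel changes sign at the Nernst potential. A patch clamp experiment measures this current in heavy noise, so locating the sign change on a grid of voltages is a discrete stochastic optimization problem. The random search of [2], [3] compares the present voltage with a neighbor, moves to the apparently better one, and reports the most visited voltage.

Each comparison costs an extra experiment. Krishnamurthy and Yin [1] therefore let the search decide how often to explore. Their algorithm averages the difference between the present state and the occupation frequencies, and explores less when this average is small relative to a bandwidth $\delta_n$. However, a search that has stopped moving also agrees with its own occupation frequencies. We ask: *for which bandwidths can the algorithm distinguish having converged from having stopped?*

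The answer is a narrow window. Under the assumptions of Section II, the bandwidth $\delta_n=n^{-1/2}(\log n)^p$ gives consistency and vanishing exploration with probability one (w.p.1) exactly when $0<p\le 3/2$. A wider kernel can stall at any voltage. With a narrower one, the exploration probability does not tend to zero. These results correct [1, Theorems 3 and 4], which assert convergence and a Gaussian limit at rate $n^{-1/2}$ whenever $\delta_n\to0$ and $n\delta_n\to\infty$.

The closest other results concern chains whose jump probability follows a *deterministic* decreasing schedule. Dietz and Sethuraman [4], Engländer and Volkov [5], and Bouguet and Cloez [6] obtain consistency and Gaussian fluctuations for schedules that decay slowly enough. Convergence theorems for stochastic approximation with controlled Markov noise, such as [7], [8], allow feedback but require ergodicity at each parameter value. Here the transition matrix is the identity precisely at the desired limit.

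Convergence to a wrong answer under poor tuning is known for the two-armed bandit algorithm [9]. The divergence-form operator used below appears in one dimension in the work of Singh, Sabhapandit, and Kundu [10] on run-and-tumble particles, without occupation feedback. Our proofs use the perturbed test function method [11]. The key idea is to choose test functions whose correctors remain smooth where the chain stops mixing.

Section II gives the model, Section III the results, and Section IV examples. All proofs are in the Appendix.

## II. Search Model and Exploration Rules

### A. The Comparison Chain

Label the voltages $1,\dots,M$, with $M\ge2$. Let $P_{ij}$ be the probability that an exploratory batch started at $i$ ends at $j$.

(A1) $P$ is irreducible and reversible, with positive diagonal and invariant law $\pi$.

This holds for the nearest-neighbor search of [1] when each comparison can go either way. In that application, the mode of $\pi$ is the grid point sought.

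Let $e_i$ be the unit vectors, $Q=P-I$, and $H=\{v\in\mathbb R^M:\sum_i v_i=0\}$, of dimension $d=M-1$. Put $f(i)=e_i-\pi$, let $g:\{1,\dots,M\}\to H$ solve $Qg=-f$, and set
$$\Sigma=2\sum_i\pi_i f(i)g(i)'.$$
By (A1), $\Sigma$ is symmetric and positive definite on $H$.

### B. The Algorithms

*Algorithm K (kernel rule; Algorithm 2 of [1]):*

- `Step 1`: Set
$$a_n=2\alpha_n=\min\{1,\ |T_n|^2/\delta_n^2\}.\tag{1}$$
- `Step 2`: With probability $a_n$, explore by drawing $X_{n+1}$ from row $X_n$ of $P$. Otherwise set $X_{n+1}=X_n$.
- `Step 3`: Update
$$\hat\pi_{n+1}=\hat\pi_n+\frac{e_{X_{n+1}}-\hat\pi_n}{n+1},\qquad T_{n+1}=T_n+\frac{e_{X_{n+1}}-\hat\pi_n-T_n}{n+1},$$
and report the mode of $\hat\pi_{n+1}$.

*Algorithm F (kernel rule with floor):* Replace the value in (1) by its maximum with $1/n$.

We assume throughout (A1) and the following.

(A2) $\delta_n>0$ is nonincreasing, $n\delta_n\to\infty$, $n(1-\delta_{n+1}/\delta_n)\to\gamma\in[0,1]$, and $n\delta_n^2$ is eventually monotone.

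(A3) The recursion starts at a time $n_0\ge2$ from a fixed state with $T_{n_0}\in H$ and a probability vector $\hat\pi_{n_0}$ that is not a unit vector.

Constant bandwidths, suggested in [1] for practical use, satisfy (A2). Condition (A3) excludes a trivial failure: if $\hat\pi_{n_0}=e_{X_{n_0}}$ and $T_{n_0}=0$, Algorithm K never explores.

## III. Consistency and Rate of Convergence

### A. Stalling

A run *stalls at $i$* if $X_n=i$ for all large $n$. It then eventually reports $i$. Let $\mathcal G$ be the event that the run does not stall.

*Theorem 1:* For either algorithm, $\mathbf P(\mathcal G)>0$, and $(\hat\pi_n,T_n)\to(\pi,0)$ w.p.1 on $\mathcal G$. Algorithm F has $\mathbf P(\mathcal G)=1$. Algorithm K has $\mathbf P(\mathcal G)=1$ if
$$\sum_n\Big(\frac{\log n}{n\delta_n}\Big)^2=\infty.\tag{2}$$
If (2) fails, Algorithm K stalls at each of the $M$ voltages with positive probability.

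*Remark:* The schedule $a_n=1/n$ alone is not consistent [6], and neither is Algorithm K with constant bandwidth. Their maximum is consistent.

### B. Vanishing Exploration

Define
$$s_n=n^{-1/4}\delta_n^{1/2},\qquad \beta=\frac{1+2\gamma}{4},\qquad U_n=\frac{\hat\pi_n-\pi}{s_n},\qquad V_n=\frac{T_n}{s_n}.$$

*Theorem 2:* Suppose $n\delta_n^2\to\infty$. For either algorithm there are constants $0<c<C$ such that, w.p.1 on $\mathcal G$, both $\max_{k\le n}|U_k|$ and $\max_{k\le n}|V_k|$ eventually lie between $c(\log\log n)^{3/4}$ and $C(\log\log n)^{3/4}$.

*Theorem 3:* For either algorithm, w.p.1 on $\mathcal G$, we have $\alpha_n\to0$ if and only if
$$n\delta_n^2/(\log\log n)^3\to\infty.\tag{3}$$
Hence $(\hat\pi_n,T_n,\alpha_n)\to(\pi,0,0)$ w.p.1 for Algorithm K if and only if (2) and (3) both hold, and for Algorithm F if and only if (3) holds.

*Remark:* The argument in [1] averages over $\pi$ although the chain may cease to move. It also infers $T_n/\delta_n\to0$ from $T_n\to0$. Conditions (2) and (3), respectively, are what these two steps need.

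### C. Error Distribution and Experimental Effort

Let $N_n$ count the exploratory batches before time $n$. For a standard Brownian motion $B$ in $H$, consider
$$\begin{aligned}
dU&=\big[-(1-\beta)U-|V|^{-4}\Sigma V\big]dt+|V|^{-1}\Sigma^{1/2}dB,\\
dV&=\big[-U-(1-\beta)V-|V|^{-4}\Sigma V\big]dt+|V|^{-1}\Sigma^{1/2}dB.
\end{aligned}\tag{4}$$

*Theorem 4:* Suppose $M\ge5$ and $n\delta_n^2\to\infty$. Then (4) is nonexplosive on $\{V\ne0\}$ and has a unique invariant law $\nu$. Let $(U(t),V(t))_{t\in\mathbb R}$ be the stationary solution. For either algorithm, conditionally on $\mathcal G$,
$$(U_n,V_n,s_n^2N_n)\Longrightarrow\Big(U(0),\,V(0),\,\int_{-\infty}^0e^{2\beta t}|V(t)|^2dt\Big).$$
The integral is positive and finite w.p.1. For some $c,C>0$ and all large $x$,
$$e^{-Cx^{4/3}}\le\nu(|U|\ge x)\le e^{-cx^{4/3}}.\tag{5}$$

The intuition for the exponent is as follows. While $T_n$ stays unusually close to zero, an old error persists and $s_n$ shrinks. At normalized error $x$, this requires confining $V$ to radius about $x^{-1/3}$. The exit time from that region is about $x^{-4/3}$.

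## IV. Examples—Choice of Bandwidth

The last three columns below refer to runs in $\mathcal G$. The last two give orders in probability for $M\ge5$, which includes the 31-voltage grid of [1].

| $\delta_n$ | Algorithm K can stall | $\alpha_n\to0$ | Error | $N_n$ |
|---|---|---|---|---|
| constant | yes | yes | $n^{-1/4}$ | $n^{1/2}$ |
| $n^{-\gamma}$, $0<\gamma<1/2$ | yes | yes | $n^{-1/4-\gamma/2}$ | $n^{1/2+\gamma}$ |
| $n^{-1/2}(\log n)^p$, $p>0$ | iff $p>3/2$ | yes | $n^{-1/2}(\log n)^{p/2}$ | $n/(\log n)^p$ |
| $n^{-\gamma}$, $1/2\le\gamma<1$ | no | no | not treated | not treated |

Conditions (2) and (3) force $\gamma=1/2$. Thus, for $M\ge5$, every valid tuning of Algorithm K uses $n^{1-o(1)}$ exploratory batches. Algorithm F with constant bandwidth uses order $\sqrt n$. The deterministic schedule $a_n=n^{-1/2}$ has the same orders of effort and error as the latter, with a Gaussian limit [6]. In this comparison, feedback gains nothing in order and makes the tail heavier.

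## V. Conclusions and Extensions

Within the class (A2), we characterized the bandwidths for which kernel-based exploration is both consistent and vanishing, and showed that a small floor prevents stalling. We have not identified the sharp constants in Theorem 2 and (5). We also have not established a limit law for $M\le4$, where our proof that the limiting process avoids $V=0$ does not apply.

## Appendix

### A. Notation and Averaging Estimates

Write $\mathbf P_n,\mathbf E_n$ for conditioning on the past at time $n$. Estimates are asserted for sufficiently large starting times. Constants $c,C>0$ do not depend on the starting time or state. Put
$$u_n=\hat\pi_n-\pi,\quad z_n=u_n-T_n,\quad S_n=nu_n,\quad R_n=nT_n,$$
$$b_n=n\delta_n,\quad L_n=\sqrt n\,\delta_n,\quad W_n=|U_n|+|V_n|.$$
The value in (1) is $\min\{1,|R_n|^2/b_n^2\}$, and
$$S_{n+1}=S_n+f(X_{n+1}),\quad R_{n+1}=R_n+f(X_{n+1})-u_n,\quad z_{n+1}=z_n+\frac{T_n}{n+1}.\tag{6}$$
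Thus $|R_{n+1}-R_n|\le\sqrt2$, and for $k\ge m$,
$$R_k=R_m+S_k-S_m-\sum_{j=m}^{k-1}S_j/j.\tag{7}$$
By (A2), $s_k/s_n\le(n/k)^{1/4}$ for $k\ge n$, and $s_{2n}/s_n\to2^{-\beta}$. If $L_n\to\infty$, then $\beta\le1/2$.

Every function of $i$ with $\pi$-mean zero has the form $f(i)\cdot g_0$ with $g_0\in H$. Adding a constant vector to $g$ does not change $\Sigma$, so we may arrange that
$$f(i)\cdot g(i)=\kappa:=\tfrac12\operatorname{tr}\Sigma>0\quad\text{for every }i.\tag{8}$$

We use the exponential martingale inequality [12], applied coordinatewise. If the increments of a martingale $Y$ have norm at most $B_1$ and conditional second moment at most $B_2$, then
$$\mathbf P\big(\exists k:\ |Y_k-Y_0|>t+\vartheta B_2k\big)\le Ce^{-c\vartheta t},\qquad 0<\vartheta\le1/B_1.\tag{9}$$

*Lemma 1:* Fix $\Lambda\ge2$, and let $b_n^{2/3}\le\rho\le b_n$. There is a martingale $Y$, with $B_1=B_2=Cb_n^2/\rho^2$, such that for $n\le m\le k\le\Lambda n$,
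$$|S_k-S_m|\le|Y_k-Y_m|+C\Big[\rho+(k-m)\frac{b_n^2}{\rho^3}+\sum_{j=m}^{k-1}|u_j|\mathbf 1(|R_j|\le3\rho)\Big].$$
The constants do not depend on $\rho$.

*Proof:* Take a smooth $\Psi:H\to H$ equal to the identity on $\{|v|\le1\}$ and zero on $\{|v|\ge2\}$. Put $J_j=I-D\Psi(R_j/\rho)$. Taylor's formula gives
$$\rho\Psi(R_{j+1}/\rho)-\rho\Psi(R_j/\rho)=(I-J_{j+1})(f(X_{j+1})-u_j)+O(1/\rho).$$
On summing, $S_k-S_m-\sum_{j=m}^{k-1}J_jf(X_j)$ is bounded by a constant times the bracket.

Interpret $J_j/a_j$ as zero when $J_j=0$, and define
$$Y_{j+1}-Y_j=(J_j/a_j)\big[g(X_{j+1})-g(X_j)\big]+J_jf(X_j).$$
This is a martingale difference because $Qg=-f$. If $J_j$ or $J_{j+1}$ is nonzero, then $|R_j|,|R_{j+1}|\ge\rho-2$. Hence $1/a_j\le Cb_n^2/\rho^2$ and $a_{j+1}/a_j=1+O(1/\rho)$. A jump has probability at most $a_j$, which gives the bounds $B_1,B_2$.

Also $J_j/a_j$ has norm at most $Cb_n^2/\rho^2\le C\rho$ and increments at most $Cb_n^2/\rho^3$. Summation by parts finishes the proof. ■

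The next estimate holds through $R=0$. For a parameter $x\ge1$, put
$$\theta=x^{-4/3},\quad y_k=xs_k,\quad r_k=\theta ky_k,\quad h_k=\frac1{\theta k},\quad \lambda_k=\frac{r_k^2}{b_k^2},$$
and $\xi_k=(v_k,\zeta_k)=(R_k/r_k,\ z_k/y_k)$. Direct substitution gives
$$\lambda_k=(y_kb_k)^{-2/3}\le\frac1{L_k},\quad \frac1{r_k}=\lambda_ky_k,\quad h_k=\lambda_ky_k^2,\quad u_k=y_k(\zeta_k+\theta v_k).$$
Define
$$\mathcal AF=\tfrac12\nabla_v\cdot\big(|v|^{-2}\Sigma\nabla_vF\big),\qquad \mathcal L_\theta=\mathcal A+\mathbf b_\theta\cdot\nabla,$$
$$\mathbf b_\theta(v,\zeta)=\big(-\zeta-\theta(2-\beta)v,\ \theta^2v+\theta\beta\zeta\big).$$
In the coordinates $v=V$, $\zeta=U-V$, the generator of (4) is $\mathcal L_1$.

Call $F\in C_c^\infty(H\times H)$ *admissible* if $\Phi=\nabla_vF/|v|^2$ extends smoothly to $v=0$ and $D_v\Phi$ is a scalar multiple of the identity near $\{v=0\}$. The basic example equals $|v|^4$ times a function of $\zeta$ near $v=0$. Finally, let
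$$\varepsilon_k=y_k+\lambda_k+1/k+|k(1-s_{k+1}/s_k)-\beta|.$$

*Lemma 2:* For admissible $F$, there is an adapted sequence $\tilde F_k$ such that, whenever $\varepsilon_k$ is small,
$$\tilde F_k=F(\xi_k)+O(\varepsilon_k),\qquad \mathbf E_k\tilde F_{k+1}-\tilde F_k=h_k\big[\mathcal L_\theta F(\xi_k)+O(\varepsilon_k)\big].$$
Its martingale increments are bounded by $C$ and have conditional variance at most $Ch_k$. The constants do not depend on $x$.

*Proof:* Put $F_1(\xi,i)=\Phi(\xi)\cdot g(i)$. The $\pi$-mean of $\nabla_vF_1\cdot f$ is $\mathcal AF$. By (8), these two functions coincide near $v=0$. Thus
$$|v|^2QF_2=\mathcal AF-\nabla_vF_1\cdot f$$
has a smooth compactly supported solution $F_2(\xi,i)$. Set $\bar\xi_k=(v_k-f(X_k)/r_k,\ \zeta_k)$ and
$$\tilde F_k=F(\bar\xi_k)+y_kF_1(\bar\xi_k,X_k)+y_k^2F_2(\bar\xi_k,X_k).$$
By (6), $\bar\xi_{k+1}$ is known at time $k$. Its distance from $\bar\xi_k$ is $O(\varepsilon_k(1+|\bar\xi_k|))$, so only a fixed compact set matters. On that set, dropping the index $k$,
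$$\bar\xi_{k+1}-\bar\xi_k=(\lambda yf,0)+h\mathbf b_\theta+O(\varepsilon h),\qquad a_k=\lambda|\bar v|^2+O(\lambda^2y+h).$$
The last error includes the floor, since $1/k\le h$. Up to $O(\varepsilon h)$, the expected increments of the three terms of $\tilde F_k$ are
$$\lambda y\nabla_vF\cdot f+h\mathbf b_\theta\cdot\nabla F,\qquad h\nabla_vF_1\cdot f-\lambda y\nabla_vF\cdot f,\qquad h|\bar v|^2QF_2.$$
Their sum is $h\mathcal L_\theta F$. A jump changes $\tilde F_{k+1}$ by $O(y)$ and has probability $O(\lambda)$, which gives the remaining bounds. ■

### B. Proof of Theorem 1

We first show that a nonzero error rarely keeps $R$ near the origin.

*Lemma 3:* For compact $\mathcal C\subset H\times(H\setminus\{0\})$ and $\eta>0$, some admissible $F$ satisfies $\mathcal L_0F\ge\mathbf 1_{\mathcal C}-\eta$.

*Proof:* Fix $w\ne0$ and a closed ball $\mathcal B$ containing the $v$-projection of $\mathcal C$. Write $\mathcal L=\mathcal A+w\cdot\nabla_v$. It suffices to find a bounded function $F(v)$, with bounded gradient and admissible behavior at $0$, such that $\mathcal LF\ge0$ everywhere and $\mathcal LF>0$ on $\mathcal B$.

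Indeed, scaling and multiplying by a slowly varying cutoff then gives a compactly supported function with $\mathcal LF\ge\mathbf 1_{\mathcal B}-\eta/2$. The bound $\mathbf 1_{\mathcal B}-\eta$ persists for nearby $w$. Since $\mathcal L_0$ does not differentiate in $\zeta$, a partition of unity in $\zeta=-w$ completes the construction.

If $d=1$, orient $H$ so that $w>0$, and take $F'(v)=v^2/\cosh(v-A)$. For large $A$,
$$\mathcal LF=\frac{\frac12\Sigma\tanh(A-v)+wv^2}{\cosh(v-A)}>0.$$

Let $d\ge2$. Given $v_0\ne0$, choose a diffeomorphism $\psi$ of $H$, equal to the identity outside a compact set, with $\psi(0)=-w$ and $\psi(v_0)=w$. Then $G=w\cdot\psi$ has no critical point, and $G(0)<0<G(v_0)$. Put $q=\nabla G'\Sigma\nabla G/(2|v|^2)$.

At infinity, $q\to0$ and $\mathcal LG\to|w|^2$, so $\mathcal LG>q$ outside a ball. On the part of that ball where $G\ge0$, we have $G\le A$ and $Aq+\mathcal LG>0$ for large $A$. Choose a smooth $\varphi$ with $\varphi'\ge-1$, $\varphi'=A$ on $[0,A]$, and $\varphi'=-1$ eventually. Let $\phi=0$ on $(-\infty,0]$ and $\phi'(t)=e^{\varphi(t)-1/t}$ for $t>0$. Then $\phi\circ G$ is bounded, has bounded gradient, and vanishes near $0$. Moreover
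$$\mathcal L(\phi\circ G)\ge\phi'(G)\big[q\varphi'(G)+\mathcal LG\big]>0\quad\text{on }\{G>0\},$$
and $\mathcal L(\phi\circ G)=0$ elsewhere.

Take $F_0\in C_c^\infty(H)$ equal to $|v|^4$ near $0$. Then $\mathcal LF_0(0)=4\kappa>0$. The compact set $\{v\in\mathcal B\cup\operatorname{supp}F_0:\mathcal LF_0\le0\}$ is therefore covered by finitely many sets $\{G>0\}$. Add large multiples of the corresponding functions $\phi\circ G$ to $F_0$. ■

*Lemma 4:* There are $y_*\in(0,1)$ and $C_*$ with the following property. If $C_*\max(s_n,1/b_n)\le y\le y_*$ and $|u_n|\le y$, then
$$\mathbf P_n\Big(\max_{n\le k\le2n}|S_k-S_n|>ny/10\Big)\le Ce^{-c(y/s_n)^{4/3}}.$$
Outside this event, $|u_k|\le1.1y$ on $[n,2n]$ and $|u_{2n}|\le0.55y$.

*Proof:* Take $x=y/s_n$. We fix a large $A$ and a small $\eta$ first. We then choose $C_*$ large and $y_*$ small, making $\theta$ and $\varepsilon_k$, $n\le k\le2n$, as small as required.

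Apply Lemmas 2 and 3 with $\mathcal C=\{|v|\le3A,\ \eta/2\le|\zeta|\le3\}$. Use (9) with $t=\eta/\theta$ and $\vartheta=c\eta$. Outside probability $Ce^{-c/\theta}$,
$$\sum_{j=n}^{2n-1}h_j\big(\mathbf 1_{\mathcal C}(\xi_j)-2\eta\big)\le C+2\eta/\theta.$$
Hence at most $10\eta n$ of these indices have $\xi_j\in\mathcal C$.

Next apply Lemma 1 with $\rho=Ar_n=A\theta ny$. Then $b_n^2/\rho^3=y/A^3$, and we may take $B_1=B_2=C\theta ny^2$. By (9) with $t=\eta ny$ and $\vartheta=\eta y/B_2$, we have $\max|Y_k-Y_n|\le2\eta ny$ outside probability $Ce^{-c/\theta}$.

Let $\sigma$ be the first time that $|S_k-S_n|>ny/10$. For $j<\sigma\wedge2n$ we have $|u_j|\le1.1y$. If also $|u_j|\ge\eta y$ and $|R_j|\le3\rho$, then $\xi_j\in\mathcal C$, because $r_j\ge r_n$ and $y/2\le y_j\le y$. Lemma 1 therefore gives
$$|S_{\sigma\wedge2n}-S_n|\le Cny(A\theta+A^{-3}+\eta),$$
with $C$ independent of $A$ and $\eta$. Our choices make this less than $ny/10$, so $\sigma>2n$. ■

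Put $\bar y=y_*/60$ and $\Omega_m=\{|u_k|\le2\bar y\text{ for all }k\ge m\}$.

*Lemma 5:*

(a) $\mathbf P_m(\Omega_m,\ u_k\to0)\to1$ as $m\to\infty$, uniformly on $\{|u_m|\le\bar y\}$.

(b) If $L_k\to\infty$, $n\ge m$, and $W_m\le(n/m)^{1/4}$, then for all $x>0$,
$$\mathbf P_m\Big(\Omega_m,\ \max_{n\le k\le2n}W_k>x\Big)\le Ce^{-cx^{4/3}}.$$

*Proof:* Put $m_i=2^im$. For (a), apply Lemma 4 at time $m_i$ with level $y^{(i)}$, where
$$y^{(0)}=\bar y,\qquad y^{(i)}=\max\{0.55y^{(i-1)},\ s_{m_i}^{1/2}+b_{m_i}^{-1/2}\}.$$
These levels tend to zero. The total failure probability is at most $C\sum_i\exp(-cs_{m_i}^{-2/3})$, which tends to zero as $m\to\infty$.

For (b), take $x$ large, choose $j$ with $m_{j-1}\le n<m_j$, and put $x_i=x(5/4)^{j-i}$. Then $W_m\le x_0$. Apply Lemma 4 at levels $x_is_{m_i}$ for $0\le i\le j$. If a level exceeds $y_*$, its conclusion holds automatically on $\Omega_m$. The induction continues because $0.55\sqrt2<4/5$. Thus on $\Omega_m$, outside probability $C\sum_ie^{-cx_i^{4/3}}\le Ce^{-cx^{4/3}}$,
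$$|S_k|\le1.1x_im_is_{m_i}\qquad(m_i\le k\le m_{i+1},\ 0\le i\le j).$$
These bounds grow geometrically in $i$, since $(4/5)\sqrt2>1$. By (7), $W_k\le Cx$ on $[n,2n]$. Rescaling $x$ gives (b). ■

We now prove the theorem.

*Step 1:* Put $\Lambda=\lceil4/\bar y\rceil$. We claim that
$$\hat\pi_n(X_n)\le2/3,\quad |u_n|>\bar y\quad\Longrightarrow\quad\mathbf P_n(|u_{\Lambda n}|\le\bar y)\ge c.\tag{10}$$
Let $w=-u_n/|u_n|$, $\eta=\bar y/(4\Lambda)$, $\ell=b_n^{2/3}=o(n)$, and $\rho=A\ell$. Take $A$ large. By Lemma 1 and (9), after any stopping time $\sigma\in[n,\Lambda n]$, with conditional probability at least $1-Ce^{-c\eta A^3}\ge1/2$,
$$|S_k-S_\sigma|\le C_1\rho+\eta(k-\sigma)\tag{11}$$
for all $k\le\Lambda n$ up to and including the first entry of $R$ into $\{|R|\le3\rho\}$.

Use (11) first from time $n$. If an entry occurs, we will prescribe $O(\ell)$ steps and then use (11) once more. Along the entire construction,
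$$|S_k-S_n|\le\eta\Lambda n+O(\ell)\le n\bar y/2,\qquad\text{so}\qquad -w\cdot u_k\ge\eta.\tag{12}$$

During the prescribed steps, $|R_k|=O(\ell)$ and $a_k\le C/\ell$. Holding $X$ fixed for $O(\ell)$ steps therefore has probability at least $c$. The prescription has three parts.

1. Obtain $|R|\ge\ell$. This already holds unless the entry time is $n$. In that case, holding $X$ fixed raises coordinate $X_n$ of $R$ by at least $1/4$ per step, so $O(\ell)$ steps suffice.
2. During the next $\lfloor\ell/4\rfloor$ steps, $c/\ell\le a_k\le C/\ell$. By irreducibility, summing over the jump times along a fixed path, $X$ ends with probability at least $c$ at a chosen state $i$ with $w\cdot f(i)\ge0$. Such a state exists because $f$ has mean zero.
3. Hold $X=i$ until $w\cdot R\ge(C_1+4)\rho$. By (12), this takes $O(\ell)$ steps.

If time $\Lambda n$ has not yet been reached, apply (11) again. Equations (6), (11), and (12) keep $w\cdot R\ge4\rho$, so there is no further entry. In every case (12) holds at $\Lambda n$. This gives $|S_{\Lambda n}|\le4n$ and proves (10).

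*Step 2:* If $X_{n+1}\ne X_n$ and $n$ is large, then $\hat\pi_k(X_k)\le2/3$ for $k=n$ or $k=n+1$. By (10) and Lemma 5(a), on $\mathcal G$ we have $\mathbf P_k(u_n\to0)\ge c$ for infinitely many $k$. Lévy's zero-one law gives $u_n\to0$ w.p.1 on $\mathcal G$. Then (7) gives $T_n\to0$.

*Step 3:* Along the continuation $X_k=i$ for all $k\ge m$,
$$R_k=R_m+m(e_i-\hat\pi_m)\sum_{j=m}^{k-1}\frac1j.$$
By (A3), $\hat\pi_m\ne e_i$, so $|R_k|$ is asymptotic to a positive multiple of $\log k$. Given $X_m=i$, this continuation has probability $\prod_{k\ge m}[1-a_k(1-P_{ii})]$, which is positive exactly when $\sum a_k<\infty$. For Algorithm K this means that (2) fails. For Algorithm F it is impossible.

Along such a continuation, $a_k>0$ eventually. Hence every state can be entered at an arbitrarily late time with positive probability. This proves the assertion about stalling at each state. Together with Step 2, it also gives $\mathbf P(\mathcal G)>0$. ■

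### C. Proof of Theorem 2

Assume $L_n\to\infty$ in this subsection.

*Lemma 6:* Let $n\to\infty$ along a sequence, with parameters $x=x(n)\ge1$ such that $xs_n\to0$ and $x^{-4/3}\to\theta\in[0,1]$. Suppose the initial values $\xi_n$ are tight. Then the processes $t\mapsto\xi_{\lfloor n\exp(tx^{-4/3})\rfloor}$ are tight. Every limit $(v,\zeta)$ is continuous and solves the martingale problem for $\mathcal L_\theta$ on admissible functions. It spends zero time at $v=0$. If $d\ge4$, then w.p.1, $v(t)\ne0$ for all $t>0$.

*Proof:* Let $\chi(v)$ be smooth and nonnegative, zero near $0$, and one outside the unit ball. The function $G=1+|\zeta|^2+\chi(v)|v|^2$ satisfies $\mathcal L_\theta G\le CG$. Lemma 2 for truncations of $G$, with Gronwall's inequality, gives compact containment.

Admissible functions that are independent of $v$ near $v=0$ form a dense algebra in $C_0(H\times H)$. By Lemma 2, each, evaluated along the process, is uniformly close to a martingale plus a drift of bounded rate. Together with compact containment, this is the tightness criterion of [13, Theorems 3.9.1 and 3.9.4]. The steps vanish uniformly on compact sets, so limits are continuous. Lemma 2 identifies their martingale problem.

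Take $F_0$ from Lemma 3 and $\phi\in C_c^\infty(H)$. As $\eta\to0$, the functions $\eta^4F_0(v/\eta)\phi(\zeta)$ tend uniformly to zero. Their images under $\mathcal L_\theta$ tend boundedly to $4\kappa\phi(\zeta)\mathbf 1(v=0)$. Thus the time spent at zero vanishes.

Finally, for $q=v'\Sigma^{-1}v$,
$$\mathcal A(-\log q-q)=|v|^{-2}\big[(4-d)/q-(d-2)\big].$$
For bounded $\zeta$, the remaining part of $\mathcal L_\theta(-\log q-q)$ is $O(|v|^{-1})$ near zero. If $d\ge4$, this function is therefore superharmonic near $v=0$, and it tends to infinity there. Optional stopping shows that zero is not hit from $v\ne0$. Since $v(t)\ne0$ for almost every $t$, the last assertion follows. ■

Away from $v=0$, the limit is a diffusion with smooth coefficients and nondegenerate noise in $v$. By the support theorem [14], $v$ follows any prescribed smooth path in $H\setminus\{0\}$ from its starting point, to any accuracy, with positive probability. A limit started at $v=0$ leaves zero immediately, so it too can be steered along a ray after an arbitrarily short time. We call this the *steering property*.

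*Lemma 7:* Fix $A_0$, and let $x$ be large. Let $m$ be the first integer with $m\ge2n$ and $s_n/s_m\ge x$, so that $m\le nx^4+1$. On $\{W_n\le A_0\}$,
$$\mathbf P_n(|U_m|\ge x,\ |V_{2m}|\ge x/8)\ge ce^{-Cx^{4/3}},$$
uniformly in $x$ and large $n$.

*Proof:* Put $y=s_n$, $x_k=y/s_k$, $r_k^*=kyx_k^{-4/3}$, and $A=A_0+100$. In each use of steering below, every subsequential limit in Lemma 6 charges an open set of suitable paths. The portmanteau theorem then makes the probability bound uniform over the stated starting states and parameters.

First use Lemma 6 with parameter $1$. The limit of $z_{2n}/y$ is $\zeta(0)+\int_0^{\log2}e^{-\beta t}v(t)\,dt$. Steer $v$ out and back along a ray, adjusting the size of the excursion. With probability at least $c$,
$$|R_{2n}|\le r_{2n}^*,\qquad Ay\le|z_{2n}|\le2Ay.$$

Set $k_0=2n$ and $k_{i+1}=k_i+\lfloor k_ix_{k_i}^{-4/3}\rfloor$. On block $i$, use Lemma 6 with parameter $x_{k_i}$. The limiting duration of the block lies in $[\log2,1]$, and $1\le r_k/r_k^*\le2$ on it.

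From $|v|\le1$, $|\zeta|\le3A$, steering keeps $|v|<2$ on $[0,1]$ and $|v|<1/2$ on $[1/2,1]$ with probability at least $c$. Then $|R_k|\le4r_k^*$ throughout the block, and $|R_{k_{i+1}}|\le r_{k_{i+1}}^*$. While blocks succeed, (6) and $x_k^{-4/3}\le(n/k)^{1/3}$ give
$$|T_k|\le4y,\qquad |z_k-z_{2n}|\le4y\sum_{j\ge2n}\frac{(n/j)^{1/3}}{j}\le12y.$$
So the starting conditions persist.

Each complete block contributes at least $1/4$ to $\sum_{n\le k\le m}x_k^{4/3}/k\le3x_m^{4/3}$, and $x_m\le2x$. Thus $O(x^{4/3})$ blocks reach time $m$. If all succeed, then $y\le|u_m|\le3Ay$ and $|R_m|\le|S_m|/4$. In particular $|U_m|\ge x$.

Finally apply Lemma 4 at time $m$ with level $|u_m|$. With conditional probability at least $1/2$, (7) gives
$$|R_{2m}|\ge(0.9\log2-0.1-0.25)|S_m|\ge|S_m|/4,$$
so $|V_{2m}|\ge x/8$. ■

We now prove the theorem. Up to a null set, $\mathcal G\subset\bigcup_m\Omega_m$. The upper bound follows from Lemma 5(b) and Borel–Cantelli, with $n=2^j$ and $x=A(\log j)^{3/4}$ for large $A$.

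For the lower bound, fix a large horizon $\bar n$. Put
$$D=\lceil\log\bar n\rceil,\qquad x=\eta(\log\log\bar n)^{3/4},\qquad n_i=\lceil\sqrt{\bar n}\rceil D^{2i},$$
for $0\le i\le i_*=\lfloor\log\bar n/(5\log D)\rfloor$. Then $n_{i_*}\le\bar n$.

If $W_{n_i}\le D^{1/4}$, Lemma 5 gives $W_{Dn_i}\le A_0$ with conditional probability at least $1/2$, for a fixed $A_0$. Apply Lemma 7 at time $Dn_i$. For small $\eta$, both $|U|$ and $|V|$ reach $x/8$ during $[n_i,n_{i+1}]$ with $\mathbf P_{n_i}$-probability at least $(\log\bar n)^{-1/2}$.

The probability that all $W_{n_i}\le D^{1/4}$ and all $i_*$ trials fail is thus at most $\exp(-i_*/\sqrt{\log\bar n})$. This is summable along $\bar n=2^j$. By the upper bound, the conditions $W_{n_i}\le D^{1/4}$ hold for all large $\bar n$ on $\mathcal G$. Borel–Cantelli and monotonicity of the running maxima complete the proof. ■

### D. Proof of Theorem 3

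Apart from the floor, $a_n=\min\{1,|V_n|^2/L_n\}$. Suppose first that $L_n\to\infty$. Since $L_n$ is eventually nondecreasing, $a_n\to0$ is equivalent to $\max_{k\le n}|V_k|^2=o(L_n)$. By Theorem 2, this is equivalent on $\mathcal G$ to (3).

Otherwise $L_n$ is bounded and $\gamma\ge1/2$. Suppose $a_n\to0$ on a run in $\mathcal G$. Then $T_n=o(\delta_n)$. Since $z_n\to0$, (6) and (A2) give $z_n=-\sum_{k\ge n}T_k/(k+1)=o(\delta_n)$. Thus, for any $\eta>0$, eventually
$$|T_k|\le\eta\delta_k,\qquad |u_k|\le\eta\delta_k.\tag{13}$$
We show that this has probability zero for small $\eta$. Put
$$G_k=\frac{|R_{k-1}|^4}{4b_{k-1}^2}+R_k\cdot g(X_k).$$
Assume (13) at time $k$, and recall that $b_k\delta_k=L_k^2$ is bounded. The first term has increment
$$b_k^{-2}|R_k|^2R_k\cdot f(X_k)+O(\eta)+o(1).$$
By (8), the second has expected increment $\kappa-a_kR_k\cdot f(X_k)+o(1)$. The floor contributes $O(|R_k|/k)=o(1)$. Hence $\mathbf E_kG_{k+1}-G_k\ge\kappa/2$ for small $\eta$.

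Suppose (13) holds at $n$, and stop at its first failure or at $2n$. Up to that time, $|G_k|\le C\eta^4n+o(n)$. By optional stopping, (13) persists throughout $[n,2n]$ with conditional probability at most $1/2$. Iterating over dyadic intervals proves the claim. The last assertion of the theorem follows from Theorem 1. ■

### E. Proof of Theorem 4

*Step 1:* Work in the coordinates $(v,\zeta)=(V,U-V)$ on $\mathcal X=(H\setminus\{0\})\times H$. Since $d\ge4$, the two Lyapunov functions in Lemma 6 show that (4) is nonexplosive on $\mathcal X$. Denote its semigroup by $\mathcal P_t$.

The noise fields span the $v$-directions, and their brackets with the drift supply the $\zeta$-directions. This is Hörmander's parabolic condition, which gives a jointly smooth transition density [15].

Also $\zeta(1)=e^\beta\zeta(0)+\int_0^1e^{\beta(1-t)}v(t)\,dt$. Paths in the connected set $H\setminus\{0\}$ can approximate any prescribed endpoint and value of this integral. By steering, every nonempty open set is reached at time one with positive probability.

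Choose a product of open sets on which the time-one density is bounded below. Continuity and the Chapman–Kolmogorov equation then give, for each compact $\mathcal C\subset\mathcal X$, a probability measure $\mu_*$ and $c\in(0,1)$ with
$$\mathcal P_2(\xi,\cdot)\ge c\mu_*\qquad(\xi\in\mathcal C).\tag{14}$$

*Step 2:* Let $\mathbf P^*=\mathbf P(\cdot\mid\mathcal G)$. Lemma 5(b) gives
$$\limsup_n\mathbf P^*(W_n>x)\le Ce^{-cx^{4/3}}.\tag{15}$$
Hence the set $\mathcal K$ of limit laws of $(V_n,U_n-V_n)$ under $\mathbf P^*$ is nonempty and weakly compact.

Conditioning on $\{\mathbf P_n(\mathcal G)>1/2\}$ approximates $\mathbf P^*$ in total variation and does not alter the dynamics after time $n$. Thus Lemma 6 applies under $\mathbf P^*$. Given a subsequence defining $\mu\in\mathcal K$, apply that lemma with parameter $1$ from the times $\lfloor e^{-3}n\rfloor$. The limit process has law $\mu$ at time three and a law $\mu'\in\mathcal K$ at time one. Therefore $\mu(\mathcal X)=1$ and $\mu=\mu'\mathcal P_2$.

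The upper semicontinuous functions $\mu\mapsto\mu(|v|\le\eta)$ decrease to zero as $\eta\downarrow0$, and hence do so uniformly on $\mathcal K$. Thus $\mathcal K$ is uniformly tight in $\mathcal X$.

Let $\Delta$ be its diameter in the distance $\|\mu_1-\mu_2\|=\sup_E|\mu_1(E)-\mu_2(E)|$. If $\Delta>0$, choose a compact $\mathcal C$ with $\mu(\mathcal C^c)\le\Delta/2$ for all $\mu\in\mathcal K$. For $\mu_i=\mu_i'\mathcal P_2$, apply (14) to the positive and negative parts of $\mu_1'-\mu_2'$. This gives
$$\|\mu_1-\mu_2\|\le(1-c)\|\mu_1'-\mu_2'\|+c\Delta/2\le(1-c/2)\Delta,$$
a contradiction. So $\mathcal K=\{\nu\}$. Lemma 6 now shows that $\nu$ is invariant and gives convergence to the stationary process on bounded intervals of logarithmic time. The same diameter argument, applied to two invariant laws, proves uniqueness.

*Step 3:* The upper bound in (5) follows from (15). For the lower bound, choose $A_0$ with $\liminf_n\mathbf P^*(W_n\le A_0)\ge1/2$. Fix $x$, apply Lemma 7 under the conditioning of Step 2, and let $n\to\infty$. The portmanteau theorem gives $\nu(|U|\ge x)\ge ce^{-Cx^{4/3}}$.

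*Step 4:* On $\mathcal G$, $N_n\to\infty$. Lévy's extension of the Borel–Cantelli lemma then gives $N_n/\sum_{k<n}a_k\to1$ w.p.1. Since $L_k=ks_k^2$,
$$s_n^2\sum_{k<n}a_k=\sum_{k<n}\Big(\frac{s_n}{s_k}\Big)^2\frac{\min\{L_k,|V_k|^2\}}{k}+O(s_n^2\log n).$$
By Step 2, the terms with $k\ge\eta n$ converge, jointly with $(U_n,V_n)$, to $\int_{\log\eta}^0e^{2\beta t}|V(t)|^2dt$.

For each large fixed $m$, Lemma 5(b) gives $\mathbf E[|V_k|^2;\Omega_m]\le C$ for all large $k$. Since $(s_n/s_k)^2\le(k/n)^{1/2}$, the remaining terms have expectation at most $C\sqrt\eta+o(1)$ on $\Omega_m$. Let $n\to\infty$, then $\eta\to0$, then $m\to\infty$. The limiting integral is finite by (15) and positive because $V(t)\ne0$. ■
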